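\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\HI}{\mathrm{HI}}
\newcommand{\HA}{\mathrm{HA}}

\begin{document}

\title{Five Outcomes: Minimal Evidence for Eliminating the Cost of Private Information under Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How rich must evidence be to remove the cost of private information when the agent also takes a hidden action? We consider a risk-neutral agent with a uniformly distributed scalar type, smooth payoffs, one report, and ex post evidence whose law depends only on the type. If actions are contractible, three evidence outcomes are necessary and sufficient for one technology to remove this cost in every contracting problem. If actions are hidden, the number is five. With $m\ge5$ outcomes, the likelihoods can be H\"older continuous with exponent $\eta$ if and only if $\eta<(m-3)/(m-2)$. In a bilinear example, either friction alone is costless. Together they destroy the entire surplus, however large the payments, if the evidence has at most three outcomes, is the type plus Gaussian noise, or is affiliated with a positive density on a compact box. In a variant with payments bounded by a large $\bar p$, the least loss is bounded away from zero with two outcomes, of order $1/\bar p$ with three, $\exp(-\Theta(\sqrt{\bar p}))$ with four, and zero with five. Applications concern proper scoring rules and exact surplus extraction from peers.

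\medskip\noindent\textbf{JEL Classification:} D82, D83, D86.

\noindent\textbf{Keywords:} information technology, hidden actions, joint deviations, surplus extraction, proper scoring rules, Sard's theorem.
\end{abstract}

\section{Introduction}

Evidence correlated with an agent's type can substitute for observing that type. The principal attaches a bet to each report, fair for the type who tells the truth and unfavorable to everyone else. With finitely many types, a large bet outweighs any gain from lying. With a continuum, the bet must also outweigh the gains from arbitrarily small lies, so its local shape matters.

Hidden actions change the shape that is needed. If actions are contractible and payoffs are smooth, an envelope transfer removes the first-order gain from a lie, and a quadratic penalty handles the remainder. An agent who chooses his action after lying receives instead a maximum of smooth payoffs. When an obedience constraint binds, that maximum can have a kink at the truth. The bet must then have a kink at every type.

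Tian (2026) provides a framework in which to ask whether such bets exist. His principal chooses the information technology, and he compares four regimes: first best ($1B$), hidden information only ($\HI$), hidden action only ($\HA$), and both frictions ($3B$). His Section~4.4 shows that peer scores can discipline finitely many strictly affiliated types, whereas a quadratic score with differentiable predictions cannot offset a first-order gain. This suggests a question. \emph{What is the simplest technology that makes the third best equal to the hidden-action second best in every contracting problem?}

We answer it for one agent with a uniform scalar type, one report, and evidence whose law depends only on the type. The results come at three levels.

First, Theorem~\ref{thm:main} identifies the minimal technology. Three outcomes are necessary and sufficient to eliminate the cost of private information when actions are contractible. Five are necessary and sufficient when they are hidden. The lower bound concerns suprema over randomized contracts with unbounded payments, and it assumes no continuity of the evidence. The theorem also gives the exact trade-off between richness and smoothness: $m\ge5$ outcomes allow precisely the H\"older exponents below $(m-3)/(m-2)$.

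Second, Theorem~\ref{thm:collapse} shows that familiar evidence can be worthless. In one bilinear problem the first best and both second bests equal $1$. The third best is at most $0$ if the evidence has at most three outcomes, is the type plus Gaussian noise of any positive variance, or is affiliated with a positive density on a compact box. A five-outcome technology that is almost uninformative restores the value $1$.

Third, that example uses an action that is only weakly optimal for the agent. Theorem~\ref{thm:rates} considers a variant in which strict obedience can be bought and payments are bounded. The threshold is again five, and we determine the order of the loss below it (on a logarithmic scale for four outcomes).

\paragraph{Related literature.}
The first strand concerns surplus extraction. Cr\'emer and McLean (1988) and Riordan and Sappington (1988) use correlated information to eliminate rents. For a continuum of types, McAfee and Reny (1992) characterize approximate extraction, Gizatulina and Hellwig (2017) study its genericity, and Miller, Pratt, Zeckhauser and Johnson (2007) use scoring rules for implementation. Rahman (2012) takes a duality approach to exact extraction. Lopomo, Rigotti and Shannon (2019) show that exact extraction can fail under the McAfee--Reny condition. Here even approximate extraction can fail, because the desired action cannot be implemented at all.

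The second strand concerns hidden actions and kinks. The closest economic antecedent is Obara (2008). His agents act before their types are drawn and thereby change the type distribution; exact extraction can fail while approximate extraction generically survives. Our agent acts after reporting and cannot affect the evidence. Carbajal and Ely (2013) study kinked valuations. Ball and Kattwinkel (2019) study pass--fail tests chosen in response to the report, whose passage rates may be kinked at the truth. We ask which fixed experiments can generate such a kink.

The third strand is geometric. Our impossibility argument combines the change of variables of Minty (1962) with the critical case of Sard's theorem (Bates, 1993), for which we include a quantitative proof. Our construction is related to the nonconstant function on a critical arc of Whitney (1935) and uses the fixed-point method of Hutchinson (1981). For exponent $1/2$, the snowflake embeddings of Assouad (1983) and a quadratic score could replace it. Higher exponents require a score whose slope is rougher than the likelihoods, and we construct the two jointly. To our knowledge, the outcome threshold and the smoothness frontier are new.

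Section~2 describes the environment. Sections~3 and~4 establish the limits and the possibility of first-order incentives. Section~5 proves the main theorems, Section~6 gives applications, and Section~7 concludes.

\section{Economic Environment and Information Technology}

\subsection{Primitives and contracting regimes}

We use a two-date, one-agent version of the environment of Tian (2026). The type $\tau$ is uniform on $T=[0,1]$. A \emph{contracting problem} consists of compact metric spaces $Q$ of contractible allocations and $E$ of actions, and continuous gross payoffs $u,u^P:Q\times E\times T\to\R$. The derivatives $u_\tau$ and $u_{\tau\tau}$ exist and are jointly continuous. Both parties are risk neutral, and the outside payoff is zero.

An \emph{information technology} is a Borel kernel $b:T\to\Delta(Y)$ into a standard Borel space. At date~2 it produces evidence $y\sim b(\tau)$, independently of reports, allocations and actions. It has \emph{$m$ outcomes} if $|Y|=m$; zero probabilities are allowed. A \emph{payment schedule} is a function on $Y$ that is integrable under every $b(\tau)$, and $b(\tau)\cdot p$ denotes its expectation.

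A \emph{contract} measurably assigns to each report $r\in T$ a lottery $\chi_r$ over $Q\times E$ and a schedule $p(r)$ paid by the agent. The drawn allocation and recommended action are announced before he acts. Garbling $y$, or making payments depend on the draw, adds nothing, since only the conditional expected payment matters. The truthful and obedient payoff is $U(\tau)=\int u(q,e,\tau)\,d\chi_\tau-b(\tau)\cdot p(\tau)$. The principal maximizes
\[
\Pi=\int_T\Big[\int(u+u^P)\,d\chi_\tau-U(\tau)\Big]d\tau
\quad\text{subject to } U\ge0 .
\]
As in Tian (2026, Section~7.2), an agent who lies may reoptimize his action. With $V(\tau,r)=\int\max_{e'}u(q,e',\tau)\,d\chi_r$, \emph{joint incentive compatibility} is
\begin{equation}\label{eq:ic}
U(\tau)\ge V(\tau,r)-b(\tau)\cdot p(r)\qquad\text{for all }\tau,r\in T.
\end{equation}
Regime $3B$ imposes \eqref{eq:ic}. Regime $\HA$ imposes it only for $r=\tau$. Regime $\HI$ imposes it with $\int u(q,e,\tau)\,d\chi_r$ in place of $V$, and $1B$ omits it. Write $\Pi_j$ for the supremum in regime $j$.

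Call $(q,e)$ \emph{obedient at $\tau$} if $e$ maximizes $u(q,\cdot,\tau)$. The case $r=\tau$ of \eqref{eq:ic} says that $\chi_\tau$ is concentrated on such pairs. Hence $\Pi_{\HA}$ is the expected maximum of $u+u^P$ over obedient pairs, and $\Pi_{1B}$ is its expected unrestricted maximum. Borel maximizers exist by the measurable maximum theorem. Neither value depends on $b$.

With $m$ outcomes we often identify $b(\tau)$ with its first $m-1$ coordinates and subtract $p_m$ from the other payments. This preserves every expression $(b(\tau)-b(r))\cdot p$.

\subsection{The trading problem}

An agent knows the market value $\tau$ of an asset. The principal sets an internal price $q\in[0,1]$, at which the agent can secretly trade $e\in\{-1,0,1\}$ units. Trading harms the principal, who may obstruct it with a costly friction $\phi$:
\begin{equation}\label{eq:trade}
u=e(\tau-q)-\phi|e|,\qquad u^P=1-\phi-2|e|.
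\end{equation}
In the \emph{pure trading problem}, $\phi=0$. In the \emph{trading problem with frictions}, $\phi\in[0,1]$ is contractible. Surplus is at most $1$, and it is at most $0$ when $e\ne0$. If actions are contractible, the principal requires $e=0$. If the type is observed, she sets $q=\tau$. Thus both versions have $\Pi_{1B}=\Pi_{\HI}=\Pi_{\HA}=1$, without any evidence.

\section{Joint Deviations and the Limits of Evidence}

\subsection{Disciplined sets}

\begin{definition}
A set $A\subseteq T$ is \emph{disciplined} by $b$ if there are schedules $s(\tau)$, $\tau\in A$, such that
\begin{equation}\label{eq:disc}
(b(\tau)-b(r))\cdot(s(\tau)-s(r))\ge|\tau-r|\qquad\text{for all }\tau,r\in A.
\end{equation}
\end{definition}

\begin{proposition}[Obedience Requires Discipline]\label{prop:trade}
Take a contract feasible in regime $3B$ of the pure trading problem. Let $\pi(r)=\chi_r(e=0)$ and $a(r)=\int e\,d\chi_r$. Then $\Pi\le\int(\pi-U)$, $|a|\le1-\pi$, and
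\begin{equation}\label{eq:kink}
U(\tau)-U(r)\ge\pi(r)|\tau-r|+a(r)(\tau-r)-(b(\tau)-b(r))\cdot p(r).
\end{equation}
The set $\{\pi>0\}$ is a countable union of disciplined sets.
\end{proposition}

\begin{proof}
The first two claims follow from \eqref{eq:trade} and the definitions. Obedience at $r$ requires $e(r-q)=|r-q|$ almost surely under $\chi_r$, so $q=r$ whenever $e=0$. Therefore
\[
V(\tau,r)=\int|\tau-q|\,d\chi_r\ge\pi(r)|\tau-r|+\int e(\tau-q)\,d\chi_r
=\pi(r)|\tau-r|+a(r)(\tau-r)+V(r,r).
\]
With \eqref{eq:ic} this gives \eqref{eq:kink}. Adding \eqref{eq:kink} to its counterpart with $\tau$ and $r$ exchanged yields
\[
(b(\tau)-b(r))\cdot(p(r)-p(\tau))\ge\big(\pi(\tau)+\pi(r)-|a(\tau)-a(r)|\big)|\tau-r|.
\]
Thus $s=-np$ disciplines any set on which $\pi\ge1/n$ and $a$ stays in an interval of length $1/n$.
\end{proof}

\subsection{When disciplined sets are null}

We need a packing estimate. Simple volume counting omits its logarithmic factor, and that factor decides the boundary cases.

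\begin{proposition}[Packing Estimate]\label{prop:pack}
For $d\ge2$ there is $c_d>0$ such that any $z_1,\dots,z_N\in\R^d$ with $|z_i-z_j|^d\ge|i-j|$ for all $i,j$ satisfy $\diam\{z_i\}\ge c_dN^{1/d}\log N$.
\end{proposition}

\begin{proof}
Constants $C$ depend only on $d$. Let $v_k$ be the infimum of $2^{-dk}\operatorname{vol}\bigcup_iB(z_i,2^k)$ over such sequences of length $2^{dk}$. Then $v_0>0$. Take a sequence of length $N=2^{d\bar k}$ with $\bar k\ge1$, and set
\[
\rho(x)=\min_i|x-z_i|,\qquad g(x)=\min_i\{i+3^d|x-z_i|^d\}.
\]
Let $i$ attain $g(x)$, let $j$ attain $\rho(x)$, and put $a=|x-z_i|$. Then $3^da^d\le|i-j|+3^d\rho^d\le(2a)^d+3^d\rho^d$, so $a\le2\rho$. Consequently $|\nabla g|\le C\rho^{d-1}$ almost everywhere. Moreover, if $|x-z_l|\le r$, then $|z_i-z_l|\le3r$, and so $|g(x)-l|\le3^dr^d$.

Fix $k<\bar k$, $r=2^k$ and $n=r^d$. Split the indices into $N/n$ consecutive blocks $I$. Let $I^+$ be the set of reals within $3^dn$ of $I$, and define
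\[
\psi_I=\big(1-\dist(g,I^+)/n\big)_+\,\min\{1,(2-\rho/r)_+\}.
\]
This Lipschitz function has compact support. It equals $1$ on $\bigcup_{i\in I}B(z_i,r)$, which has volume at least $nv_k$. Each point lies in the support of at most $C$ of these functions, so $\sum_I|\nabla\psi_I|\le Cn^{-1}\rho^{d-1}\mathbf 1\{\rho\le2r\}$. Apply the Sobolev inequality $\|\psi_I\|_{d/(d-1)}\le C\|\nabla\psi_I\|_1$ and sum over $I$:
\[
Nv_k^{1-1/d}\le C\int_{\{\rho\le2^{k+1}\}}(\rho/2^k)^{d-1}dx .
\]
Since $d\ge2$, the sum of the integrands over $k<\bar k$ is at most $C\mathbf 1\{\rho\le2^{\bar k}\}$. Hence $\sum_{k<\bar k}v_k^{1-1/d}\le Cv_{\bar k}$. Because $\sum_{k<\bar k}(k+1)^{d-1}\ge(\bar k+1)^d/(d2^d)$, induction gives $v_k\ge\kappa^d(k+1)^d$ for some $\kappa>0$ depending only on $d$.

Finally, $\diam\{z_i\}\ge2^{\bar k-1}$, so $\{\rho\le2^{\bar k}\}$ lies in a ball of radius $3\diam\{z_i\}$. Comparing volumes proves the claim for $N=2^{d\bar k}$. For other $N\ge2^d$, keep the longest initial segment of such a length. The case $N<2^d$ is immediate.
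\end{proof}

\begin{definition}
A technology is \emph{regular} if almost all of $T$ is covered by countably many sets $A$ with the following property. For some finite positive combination $\bar b$ of the measures $b(\tau)$, $\tau\in T$, we have $|b(\tau)-b(r)|\le|\tau-r|\,\bar b$ as measures for all $\tau,r\in A$.
\end{definition}

\begin{proposition}[Null Disciplined Sets]\label{prop:null}
Say that $d$ is \emph{deficient} for a finite-outcome technology $b$ if $d\le2$, or if $b$ is $\eta$-H\"older for some $\eta\ge1-1/d$. A disciplined set $A$ is Lebesgue null in each of the following cases.
\begin{enumerate}
\item \textbf{Regular evidence.} The technology is regular.
\item \textbf{Few outcomes.} It has $m$ outcomes, and $m-1$ is deficient.
\item \textbf{Boundary beliefs.} It has $m$ outcomes, $m-2$ is deficient, and $b(A)$ lies in the boundary of a compact convex subset of $\R^{m-1}$.
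\end{enumerate}
\end{proposition}

\begin{proof}
We may replace $A$ by each member of a countable cover.

\textbf{Part (1).} On each set in the definition of regularity, \eqref{eq:disc} gives $\|s(\tau)-s(r)\|_{L^1(\bar b)}\ge1$ for $\tau\ne r$. Since $L^1(\bar b)$ is separable, the disciplined part of that set is countable.

\textbf{Part (2).} Here $b$ and $s$ take values in $\R^d$ with $d=m-1$, and we may assume $s$ is bounded. If $d\le2$, regard both as maps into $\R^2$ and put $z=b+s$. The inequality $|x+x'|^2\ge4x\cdot x'$ gives $|z(\tau)-z(r)|^2\ge4|\tau-r|$. In the H\"older case put $z=s$. The Cauchy--Schwarz inequality gives $|z(\tau)-z(r)|\ge c|\tau-r|^{1-\eta}\ge c|\tau-r|^{1/d}$.

In either case there is a bounded $z:A\to\R^{d'}$, $d'\ge2$, with $|z(\tau)-z(r)|^{d'}\ge c'|\tau-r|$. Suppose $A$ has outer measure $a>0$. A maximal $1/n$-separated subset then has $N\ge an/2$ points. Listing them in order and rescaling, Proposition~\ref{prop:pack} gives $\diam z(A)\ge c''(N/n)^{1/d'}\log N$. This tends to infinity with $n$, a contradiction.

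\textbf{Part (3).} Choose a nonzero outer normal $\omega(\tau)$ at each $b(\tau)$, $\tau\in A$. Since $(b(r)-b(\tau))\cdot\omega(\tau)\le0$, replacing $s(\tau)$ by $s(\tau)+t(\tau)\omega(\tau)$ with $t(\tau)\ge0$ preserves \eqref{eq:disc}. Pass to a subset on which, for a fixed coordinate $j$, sign $\epsilon$ and integer $n$, we have $\epsilon\omega_j>0$ and $\epsilon s_j\le n$. Choose $t$ so that the new $s_j$ is identically $\epsilon n$. Coordinate $j$ then drops out of \eqref{eq:disc}, and the proof of part (2) applies with $d=m-2$.
\end{proof}

\section{Information Technologies with First-Order Incentives}

Outside the deficient range, first-order incentives can be given to all types at once. The construction produces a convex potential $G$, which is stronger than the pairwise condition \eqref{eq:disc}.

\begin{proposition}[A Convex Potential with Linear Divergence]\label{prop:curve}
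Let $d\ge3$ and $0<\eta<1-1/d$. There are $\eta$-H\"older maps $\zeta:T\to\R^d$ and $G:T\to\R$, a Borel map $s:T\to\R^d$ with $|s|\le1$, and $c>0$ such that
\begin{equation}\label{eq:D}
D(\tau,r):=G(\tau)-G(r)-s(r)\cdot(\zeta(\tau)-\zeta(r))\ge c|\tau-r|\qquad\text{for all }\tau,r\in T.
\end{equation}
\end{proposition}

The proof builds a thin polygon that visits about $L^d$ cells cut out by only about $L$ hyperplanes. The sum of the distances to these hyperplanes is a convex function that changes slope at every interior vertex. We then replace each edge by a small copy of the whole configuration.

\begin{proof}
Fix $\gamma\in(1,2)$ with $\gamma<d(1-\eta)$. Put $\alpha=1/(6d)$ and $B=12d^2$. Let $L$ be a large even integer, and set $\delta=L^{-\gamma}\le1/B$, $N=L^d$ and $n_j=L^{d-j}$.

\medskip\noindent\textbf{Step 1: A polygon and its walls.}
Let time $\nu$ range over $[-BL,N+BL]$. Put $X_1(\nu)=\nu$. For $2\le j\le d$, put $X_j(\nu)=\dist(\nu,2n_{j-1}\Z)$ on $[0,N]$ and $X_j(\nu)=0$ elsewhere. Since $N\in2n_{j-1}\Z$, these functions are continuous and invariant under $\nu\mapsto N-\nu$.

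Let $W_1$ consist of the integer times that are at most $0$, at least $N$, or multiples of $n_1$. For $j\ge2$ let $W_j=\{n_j,2n_j,\dots,(L-1)n_j\}$. With $B_1=B$ and $B_j=1$ for $j\ge2$, define
\[
\xi_j(X)=B_j\delta X+\#\{w\in W_j:w<X\}+\#\{w\in W_j:w\le X\}
\]
at integers, and interpolate linearly. The polygon is $P(\nu)=(\xi_j(X_j(\nu)))_{j\le d}$, and \emph{edge $n$} is $P([n-1,n])$. There are $K=N+2BL$ edges. The \emph{walls} are the hyperplanes $\{x_j=\xi_j(w)\}$ with $w\in W_j$. Their number $J$ is at most $3BL$. Reversing time reflects the configuration in its first coordinate.

Along an edge each coordinate changes by at most $3$. Coordinate $d$ changes by at least $1$ on edges within $[0,N]$, and coordinate $1$ does so on the others. Thus edge lengths lie in $[1,3d]$. Parallel walls are at least $2$ apart, and
\begin{equation}\label{eq:xi}
|\xi_j(X)-\xi_j(w)|\ge\delta|X-w|+\min\{1,|X-w|\}\qquad(w\in W_j).
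\end{equation}
Each edge lies on one closed side of each wall $H$ and is not contained in $H$. By \eqref{eq:xi}, $\dist(P(\nu),H)\ge\dist(\nu,\Z)$. The polygon's endpoints lie on the first axis. Their distance is $\Lambda=B\delta K+2(\#W_1-1)$, which is of order $L^{d-\gamma}$ because $d-\gamma>1$.

The \emph{spindle} of a segment consists of the points $x$ whose projection $\bar x$ on its line lies in the segment, with $|x-\bar x|$ at most $\alpha$ times the distance from $\bar x$ to the nearer endpoint. Let $S_n$ be the spindle of edge $n$. For $x\in S_n$, $\bar x=P(\nu)$, and every wall $H$,
\begin{equation}\label{eq:thin}
|x-\bar x|\le\tfrac12\dist(\nu,\Z)\le\tfrac12\dist(\bar x,H).
\end{equation}
So $S_n$ lies on the same side of every wall as its edge.

Let $S$ be the spindle of the chord joining the polygon's endpoints. We claim $S_n\subseteq S$. This is clear for edges outside $[0,N]$, which lie on the chord. Otherwise put $a=2L+\delta\min\{\nu,N-\nu\}$. The point $P(\nu)$ is within $(d-1)a$ of the first axis, and its first coordinate is at least $Ba$ from those of both endpoints. By \eqref{eq:thin}, the corresponding bounds for $x$ are $da$ and $Ba/2=da/\alpha$. This proves the claim.

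\medskip\noindent\textbf{Step 2: Walls separate the edges strongly.}
Let $n\ne n'$ and $x\in S_n$. Let $x_0$ be the endpoint of edge $n'$ that is closer in time to edge $n$. Write $\Sigma(x)$ for the sum of the distances from $x$ to the walls separating the two edges. Write $\rho_n(x)$ for the distance from $x$ to the nearer endpoint of edge $n$. We show that, for a constant $C_0\ge1$ depending only on $d$,
\begin{equation}\label{eq:sep}
\max\{|x-x_0|,\rho_n(x)\}\le C_0\Sigma(x),\qquad
|x-x_0|\ge2^{-d-2}\ \text{ if }|n-n'|\ge2 .
\end{equation}
By symmetry assume $n>n'$, so $x_0=P(n')$. Let $\bar x=P(\nu)$ and $h=\nu-n'$. If $h=0$, then $x=x_0$ and there is nothing to prove. For $h>0$ we first find a separating wall, with label $w\in W_j$, such that
\begin{equation}\label{eq:far}
|X_j(\nu)-w|\ge2^{-d-1}h .
\end{equation}

Call the elements of $W_1$ \emph{$1$-times}. For $j\ge2$, call the multiples of $n_j$ in $(0,N)$ \emph{$j$-times}. Let $j$ be the least index for which $[n',n-1]$ contains a $j$-time; it exists because $n_d=1$. Let $t$ be the first $j$-time in that interval. The function $X_j$ is monotone with unit speed on $[n'-1,n]$. Indeed, for $j\ge2$ the interval $[n',n-1]$ lies in $(0,N)$ and contains no $(j-1)$-time. Hence $X_j(t)\in W_j$ labels a separating wall, and $|X_j(\nu)-X_j(t)|=\nu-t$. If $\nu-t\ge h/4$, we stop.

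Otherwise $t>n'$. Then $j<d$, $0<n'<t\le N$, and $\nu-t<(t-n')/3<n_j/3$. If $t<N$, edge $n$ lies within the time interval $[0,N]$. In that case replace $\nu$ and edge $n$ by their mirror images in time about $t$. If $t=N$, replace them by time $N$ and edge $N$. For every $i>j$, the replacement preserves $X_i(\nu)$ and the side of the edge relative to each wall of coordinate $i$. The reason is that $X_i$ is symmetric about multiples of $n_j$ within $[0,N]$ and vanishes from time $N$ on. The new $h$ is at least half the old one, and the new interval $[n',n-1]$ contains no $i$-time with $i\le j$. We therefore stop after at most $d-1$ replacements, at a wall unaffected by any of them. This proves \eqref{eq:far}.

Let $H$ be that wall, and let $k$ be the number of separating walls. By \eqref{eq:xi} and the spacing of parallel walls,
\[
\Sigma(\bar x)\ge\dist(\bar x,H)\ge2^{-d-1}\big(\delta h+\min\{1,h\}\big),\qquad \Sigma(\bar x)\ge2(k-d).
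\]
Suppose $k_j$ of the separating walls belong to coordinate $j$. Between $x_0$ and $\bar x$, the linear part of $\xi_j$ changes by at most $B\delta h$, and its counting part by at most $2k_j+2$. Thus
\[
|\bar x-x_0|\le\min\{3dh,\ dB\delta h+2k+2d\}.
\]
Using the first bound for $h\le1$ and the second for $h\ge1$ gives $|\bar x-x_0|\le C\Sigma(\bar x)$, with $C$ depending only on $d$. Also $\rho_n(\bar x)\le3d\dist(\nu,\Z)\le3d\,\Sigma(\bar x)$. By \eqref{eq:thin}, $|x-\bar x|\le\Sigma(\bar x)/2\le\Sigma(x)$, and the first part of \eqref{eq:sep} follows. If $n\ge n'+2$, then $h\ge1$, so $|x-x_0|\ge\dist(x,H)\ge2^{-d-2}$.

\medskip\noindent\textbf{Step 3: The self-similar limit.}
Translate the configuration and divide it by $\Lambda$, so that the chord joins $0$ to $\iota=(1,0,\dots,0)$. Renumber the edges $1,\dots,K$. Choose similarities $F_n(x)=F_n(0)+\lambda_nR_nx$, with $R_n$ orthogonal, that send $0$ and $\iota$ to the initial and terminal points of edge $n$. Then $F_n(S)=S_n\subseteq S$ and $1/\Lambda\le\lambda_n\le3d/\Lambda$.

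Put $\mu=1/(24BC_0L)$. The quantity $\lambda_nK^\eta$ is of order $L^{\gamma-d(1-\eta)}$, and $\mu\lambda_nK$ is of order $L^{\gamma-1}$. Fix $L$ so large that
\begin{equation}\label{eq:scales}
\lambda_n\le K^{-\eta},\qquad\mu\lambda_n\ge1/K\qquad\text{for all }n.
\end{equation}
Let $\Phi$ be $(4J)^{-1}\sum_H\dist(\cdot,H)$ plus the affine function of $x_1$ that makes $\Phi(0)=\Phi(\iota)=0$. It is $\frac12$-Lipschitz, and on $S_n$ it is affine with a gradient $\sigma_n$. In the notation of Step~2,
\begin{equation}\label{eq:Phi}
\Phi(x)-\Phi(x_0)-\sigma_{n'}\cdot(x-x_0)=\frac{\Sigma(x)}{2J}\ge4\mu\max\{|x-x_0|,\rho_n(x)\}.
\end{equation}

Consider all triples $(\zeta,G,s)$ with the following properties. The map $\zeta:T\to S$ is continuous and runs from $0$ to $\iota$. The function $G$ is continuous and vanishes at $0$ and $1$. The map $s$ is Borel with $|s|\le1$. Finally, $D\ge0$. This set contains $(t\iota,0,0)$ and is complete in the uniform metric. Its members satisfy
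\begin{equation}\label{eq:lip}
|G(t)-G(t')|\le|\zeta(t)-\zeta(t')|,\qquad D(t,t')\le2|\zeta(t)-\zeta(t')|.
\end{equation}
For $\tau=(n-1+t)/K$ in the $n$th \emph{piece} $[(n-1)/K,n/K]$, define
\[
\hat\zeta(\tau)=F_n(\zeta(t)),\qquad
\hat G(\tau)=\Phi(\hat\zeta(\tau))+\mu\lambda_nG(t),\qquad
\hat s(\tau)=\sigma_n+\mu R_ns(t).
\]
The first two formulas agree at junctions of pieces. For $\hat s$, assign each junction to the piece on its left. Note that $|\hat s|\le\frac12+\mu\le1$.

Let $r=(n'-1+t')/K$ be assigned to piece $n'$. If $\tau$ lies in the same closed piece, substitution gives
\begin{equation}\label{eq:same}
\hat D(\tau,r)=\mu\lambda_{n'}D(t,t').
\end{equation}
Suppose instead that $\tau$ lies in piece $n\ne n'$. Let $\tau_0$ be the endpoint of piece $n'$ on the side of $\tau$, and put $x=\hat\zeta(\tau)$ and $x_0=\hat\zeta(\tau_0)$. By \eqref{eq:lip}, $\lambda_n|G(t)|\le\rho_n(x)$. Hence \eqref{eq:Phi} gives
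\begin{equation}\label{eq:other}
\begin{aligned}
\hat D(\tau,r)-\hat D(\tau_0,r)
&=\Phi(x)-\Phi(x_0)-\sigma_{n'}\cdot(x-x_0)+\mu\lambda_nG(t)-\mu R_{n'}s(t')\cdot(x-x_0)\\
&\ge2\mu|x-x_0|.
\end{aligned}
\end{equation}
Thus $\hat D\ge0$, and the operator maps the set of triples into itself. In the maximum of the three uniform norms it is a contraction, with constant $\max\{\mu,\lambda_1,\dots,\lambda_K\}$. Let $(\zeta,G,s)$ be its fixed point.

By \eqref{eq:scales}, $\zeta$ maps each $K$-adic interval of length $K^{-k}$ into a set of diameter at most $K^{-k\eta}\diam S$. So $\zeta$ is $\eta$-H\"older, and by \eqref{eq:lip} so is $G$.

\medskip\noindent\textbf{Step 4: The linear bound.}
Put $c=2^{-d-1}\mu/\Lambda$ and $\beta=\inf_{\tau,r}[D(\tau,r)-c|\tau-r|]\in[-c,0]$. Within a piece, \eqref{eq:scales} and \eqref{eq:same} give $D(\tau,r)-c|\tau-r|\ge\beta/K$. Across pieces, \eqref{eq:other} then gives
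\[
D(\tau,r)-c|\tau-r|\ge\beta/K+\big[2\mu|x-x_0|-c|\tau-\tau_0|\big].
\]
For nonadjacent pieces the bracket is nonnegative, by the rescaled second part of \eqref{eq:sep}. For adjacent pieces, $\tau_0=(n-1+t_0)/K$ with $t_0\in\{0,1\}$. Then \eqref{eq:scales} and \eqref{eq:lip} give $2\mu|x-x_0|=2\mu\lambda_n|\zeta(t)-\zeta(t_0)|\ge D(t,t_0)/K$, so the bracket is at least $\beta/K$. Altogether $\beta\ge2\beta/K$. Since $K>2$, we have $\beta=0$, which is \eqref{eq:D}.
\end{proof}

\section{Optimal Information Technology and the Cost of Hidden Actions}

\subsection{The minimal technology}

\begin{theorem}[Minimal Evidence]\label{thm:main}
Let $m\ge2$ and $0<\eta\le1$.
\begin{enumerate}
\item \textbf{Contractible actions.} Some $m$-outcome technology gives $\Pi_{\HI}=\Pi_{1B}$ in every contracting problem if and only if $m\ge3$. Quadratic likelihoods suffice.
\item \textbf{Hidden actions.} Some $m$-outcome technology gives $\Pi_{3B}=\Pi_{\HA}$ in every contracting problem if and only if $m\ge5$.
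\item \textbf{Smoothness.} A technology as in part (2) can be $\eta$-H\"older if and only if $m\ge5$ and $\eta<(m-3)/(m-2)$.
\end{enumerate}
When the conditions in (2) or (3) hold, the likelihoods can be uniformly arbitrarily close to $1/m$, and a deterministic contract with bounded payments attains the value. When they fail, every technology of the stated kind has $\Pi_{3B}<\Pi_{\HA}$ in the pure trading problem.
\end{theorem}

\begin{proof}
Let $\mathcal C\subset\R^{m-1}$ be the closed convex hull of the support of the distribution of $b(\tau)$. Let $\mathcal C_0$ be the set of averages $\int bh\,d\tau$, where $h$ is a bounded probability density on $T$. Then $\mathcal C_0$ is convex and dense in $\mathcal C$, so it contains the interior of $\mathcal C$. Also $b(\tau)\in\mathcal C$ almost everywhere.

\textbf{Part (1).} Take $b(\tau)=((1-\tau)^2,2\tau(1-\tau),\tau^2)$. Every quadratic in $\tau$ is the expectation of a schedule. Let $x(r)=(q(r),e(r))$ be a first-best rule and $\kappa=\max|u_{\tau\tau}|$. Choose $p(r)$ so that
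\[
b(\tau)\cdot p(r)=u(x(r),r)+u_\tau(x(r),r)(\tau-r)+\kappa(\tau-r)^2 .
\]
By Taylor's theorem, truth yields zero and every lie yields at most zero.

Now let $m=2$, so $\mathcal C$ is an interval or a point. Either some $b(r)$ is interior, or $b$ equals an endpoint on a set of positive measure. In both cases $b(r)=\int bh$ for some $r$ and some bounded density $h$. Take singletons $Q,E$, with $u=(\tau-r)^2$ and $u^P=0$. Incentive compatibility gives $U(\tau)\ge(\tau-r)^2+U(r)-(b(\tau)-b(r))\cdot p(r)$. Integrating against $h$ gives $(\sup h)\int U\ge\int(\tau-r)^2h>0$ for every feasible contract. Hence $\Pi_{\HI}<\Pi_{1B}$.

\textbf{Sufficiency in (2) and (3).} Apply Proposition~\ref{prop:curve} with $d=m-2$. For small $\epsilon>0$ put
\[
b(\tau)=\tfrac1m(1,\dots,1)+\epsilon\Big(\zeta(\tau),\ G(\tau),\ -G(\tau)-\textstyle\sum_j\zeta_j(\tau)\Big).
\]
Every affine function of $(\zeta(\tau),G(\tau))$ is the expectation of a schedule. Since $D(\cdot,r)/c$ is such a function with bounded coefficients, there are uniformly bounded Borel schedules $p^\circ(r)$ with
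\begin{equation}\label{eq:bet}
b(r)\cdot p^\circ(r)=0,\qquad b(\tau)\cdot p^\circ(r)\ge|\tau-r|.
\end{equation}
Given any problem, let $x(r)$ be an optimal obedient rule and $\kappa=\max|u_\tau|$. Charge $p(r)=u(x(r),r)+\kappa p^\circ(r)$. Truthful and obedient play yields zero. Obedience at $r$ gives $V(\tau,r)\le u(x(r),r)+\kappa|\tau-r|$, so \eqref{eq:bet} implies \eqref{eq:ic}. The contract earns $\Pi_{\HA}$.

\textbf{Necessity in (2) and (3).} If the conditions fail, $m-2$ is deficient. Suppose that $\Pi_{3B}=1$ in the pure trading problem. By Proposition~\ref{prop:trade}, there are feasible contracts with $\int(1-\pi_k+U_k)\to0$. Pass to a subsequence on which $\pi_k\to1$ almost everywhere.

Suppose $\pi_k(r)\to1$ and $b(r)=\int bh\in\mathcal C_0$. Integrating \eqref{eq:kink} against $h$ eliminates the payment term and gives
\[
(\sup h)\int U_k\ge(2\pi_k(r)-1)\int|\tau-r|\,h(\tau)\,d\tau .
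\]
The left side tends to zero and the right side does not. Hence $b(r)$ lies on the boundary of $\mathcal C$ for almost every $r$. Propositions~\ref{prop:trade} and~\ref{prop:null}(3) now give $\pi_k=0$ almost everywhere, a contradiction.
\end{proof}

\subsection{Failure of regular evidence}

\begin{theorem}[Complete Loss of Surplus]\label{thm:collapse}
In the pure trading problem, $\Pi_{1B}=\Pi_{\HI}=\Pi_{\HA}=1$ and $\Pi_{3B}\le0$ if the technology has at most three outcomes or is regular. The following technologies are regular.
\begin{enumerate}
\item \textbf{Differentiable evidence.} There are finitely many outcomes, and $b$ is differentiable almost everywhere.
\item \textbf{Gaussian evidence.} The evidence is $y\sim N(\tau,\sigma^2)$ with $\sigma>0$.
\item \textbf{Affiliated evidence.} The space $Y$ is a finite product of compact intervals or finite ordered sets. Relative to a fixed measure, the densities $f(y\mid\tau)$ are everywhere positive and finite, and $f(y\mid\tau)/f(y\mid r)$ is nondecreasing in $y$ whenever $\tau>r$.
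\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:trade} and~\ref{prop:null}(1)--(2) give $\pi=0$ almost everywhere for every feasible contract. Hence $\Pi\le0$. It remains to verify regularity.

The differentiability points of a function $a$ on $T$ are covered by countably many sets on which $a$ is Lipschitz. These are the sets of $\tau\in[k/n,(k+1)/n]$ such that $|a(r)-a(\tau)|\le n|r-\tau|$ whenever $|r-\tau|\le1/n$. For (1), apply this to $b$, and let $\bar b$ be a multiple of a finite sum of the $b(\tau)$ that charges every possible outcome. For (2), $|\partial_\tau f(y\mid\tau)|\le C_n[f(y\mid0)+f(y\mid1)]$ for all $y$ and all $\tau\in[1/n,1-1/n]$.

For (3), let $\underline y$ and $\bar y$ be the least and greatest points of $Y$. The function $a(\tau)=\log[f(\bar y\mid\tau)/f(\underline y\mid\tau)]$ is nondecreasing, and so it is differentiable almost everywhere. For $\tau>r$, the log-likelihood ratio lies between its values at $\underline y$ and $\bar y$. These values differ by $a(\tau)-a(r)$, and they enclose zero because both densities integrate to one. Thus $|\log f(y\mid\tau)-\log f(y\mid r)|\le|a(\tau)-a(r)|$, which gives
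\[
|f(y\mid\tau)-f(y\mid r)|\le e^{a(1)-a(0)}\,|a(\tau)-a(r)|\,f(y\mid0).
\]
Restrict to the sets on which $a$ is Lipschitz.
\end{proof}

\begin{remark}[Interaction of the frictions]
Under Theorem~\ref{thm:collapse}, the interaction term $\Pi_{\HI}+\Pi_{\HA}-\Pi_{1B}-\Pi_{3B}$ of Tian (2026) accounts for the whole loss. This holds even for the quadratic technology of Theorem~\ref{thm:main}(1), which satisfies the McAfee--Reny condition. Positivity in part (3) cannot be dropped. If $y$ is uniform on $[\tau,\tau+1]$, a unit fine for $y\notin[r,r+1]$ satisfies \eqref{eq:bet}. Theorem~\ref{thm:main} reproduces the effect of this moving support with five outcomes, full support and continuous likelihoods.
\end{remark}

\subsection{Bounded payments}

In the trading problem with frictions, a small $\phi>0$ makes obedience strict. Let $\mathcal L_m(\bar p)$ be the infimum of $1-\Pi$ in this problem, taken over all $m$-outcome technologies and all contracts feasible in $3B$ with $|p|\le\bar p$.

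\begin{theorem}[Losses below the Threshold]\label{thm:rates}
There are constants $c,C>0$ such that, for all sufficiently large $\bar p$,
\[
\mathcal L_2(\bar p)\ge c,\qquad
\frac c{\bar p}\le\mathcal L_3(\bar p)\le\frac C{\bar p},\qquad
e^{-C\sqrt{\bar p}}\le\mathcal L_4(\bar p)\le e^{-c\sqrt{\bar p}},\qquad
\mathcal L_5(\bar p)=0 .
\]
\end{theorem}

\begin{proof}
The last claim follows from Theorem~\ref{thm:main}.

\textbf{Lower bounds.} Let $\ell(\tau)$ be $1$ minus the principal's expected payoff from type $\tau$. An obedient $e=0$ requires $|\tau-q|\le\phi$ and loses surplus $\phi$. An obedient $e\ne0$ loses at least $1+2\phi$. Therefore
\[
0\le U(r)\le\ell(r),\qquad V(r,r)\le\ell(r),\qquad\int(|r-q|+\phi)\,d\chi_r\le2\ell(r).
\]
The last inequality gives $V(\tau,r)\ge|\tau-r|-2\ell(r)$. By \eqref{eq:ic},
\[
(b(\tau)-b(r))\cdot p(r)\ge|\tau-r|-3\ell(r)-\ell(\tau).
\]
Suppose $\int\ell\le\epsilon/2$, where $\epsilon>0$ is small. The set $\{\ell\le\epsilon\}$ has measure at least $1/2$. It thus contains $N\ge1/(32\epsilon)$ ordered types spaced at least $8\epsilon$ apart. Their beliefs and schedules satisfy $(b_i-b_j)\cdot p_j\ge4\epsilon|i-j|$.

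Work in $\R^{m-1}$, where $0<\|p_j\|_\infty\le2\bar p$, and put $\hat p_j=p_j/\|p_j\|_\infty$. At least $N'\ge N/(2m-2)$ of these vectors lie on the same facet of the unit cube. Renumber them consecutively, and let $z_j\in\R^{m-2}$ be $b_j-\hat p_j$ with that facet's coordinate deleted. Then
\[
|z_i-z_j|^2\ge4(b_i-b_j)\cdot(\hat p_j-\hat p_i)\ge16\epsilon|i-j|/\bar p,\qquad
\diam\{z_j\}\le3\sqrt{m-2}.
\]
For $m=2$ this forces $N'=1$, so $\epsilon$ is bounded below. For $m=3$ the points lie on a line, so $4(N'-1)\sqrt{\epsilon/\bar p}\le3$ and $\epsilon\ge c/\bar p$. For $m=4$, Proposition~\ref{prop:pack} gives $\sqrt{N'\epsilon/\bar p}\,\log N'\le C$, so $\log(1/\epsilon)\le C\sqrt{\bar p}$.

\textbf{Upper bounds.} Suppose $z_1,\dots,z_N$ in the unit ball of $\R^{m-2}$ satisfy $w|z_i-z_j|^2\ge|i-j|/N$. Divide $T$ into $N$ equal cells. On cell $i$, let the first $m-1$ probabilities be $1/m$ plus $m^{-2}$ times the coordinates of $(z_i,|z_i|^2)$. There are schedules bounded by $Cw$ with $b_i\cdot p_j=w|z_i-z_j|^2$.

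After a report in cell $j$, set $q$ at that cell's midpoint, $\phi=1/N$ and $e=0$, and charge $p_j$. A type in cell $i$ gains at most $|i-j|/N$ from trading. The contract is therefore feasible, leaves no rent, and loses $1/N$.

For $m=3$ take $z_i=i/N$ and $w=N$. For $m=4$ take $N=4^k$. Identify the base-four digits of $i-1$ with vectors $a_0(i),\dots,a_{k-1}(i)\in\{0,1\}^2$, and set
\[
z_i=\frac1{2k2^k}\sum_{l<k}(l+2)2^l\,a_l(i).
\]
Note that $\sum_{l'<l}(l'+2)2^{l'}=l2^l$. If the highest digit at which $i-1$ and $j-1$ differ is $l$, the two sums are at least $2^{l+1}$ apart, while $|i-j|<4^{l+1}$. Hence $w=4k^2$ works. Taking $N$ as large as $Cw\le\bar p$ allows proves both upper bounds.
\end{proof}

\section{Extensions and Applications}

\subsection{Proper scores for peer reports}

Interpret $b(\tau)$ as the agent's prediction of his peers' reports. For a proper scoring rule with finite expected scores, let $\Delta(\tau,r)\ge0$ be the expected score lost by type $\tau$ when he announces $b(r)$.

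\begin{corollary}[First-Order Peer Discipline]\label{cor:score}\leavevmode
\begin{enumerate}
\item \textbf{Impossibility.} If $b$ has at most three outcomes or is regular, every such rule satisfies $\liminf_{h\downarrow0}\Delta(\tau,\tau-h)/h=0$ for almost every $\tau$.
\item \textbf{Possibility.} If $m\ge4$ and $0<\eta<(m-2)/(m-1)$, there are an $\eta$-H\"older $m$-outcome prediction $b$ and a bounded strictly proper rule with $\Delta(\tau,r)\ge|\tau-r|$ for all $\tau,r$.
\end{enumerate}
\end{corollary}

\begin{proof}
The types with a positive lower limit are covered by the sets of $\tau\in[k/n,(k+1)/n]$ such that $\Delta(\tau,\tau-h)\ge h/n$ for all $0<h\le\min\{\tau,1/n\}$. On each set, $\Delta(\tau,r)+\Delta(r,\tau)\ge|\tau-r|/n$. So $n$ times the score disciplines the set, and Proposition~\ref{prop:null} proves (1).

For (2), use Proposition~\ref{prop:curve} with $d=m-1$, and let $b$ be an invertible affine image of $\zeta$ inside the simplex. By \eqref{eq:D}, $\zeta$ is injective. The convex Lipschitz function $x\mapsto\sup_r[G(r)+s(r)\cdot(x-\zeta(r))]$ has value $G(r)$ and subgradient $s(r)$ at $\zeta(r)$. Its supporting affine functions define a bounded proper rule (Savage, 1971), whose divergence on the curve is $D$. Divide by $c$ and add the quadratic rule.
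\end{proof}

Part (1) extends the limitation in Tian (2026, Section~4.4), at almost every type, from the quadratic rule to all proper rules. It also shows that his finite-type result for affiliated types does not carry over to first-order gains on a continuum. Part (2) separates the roles of the fourth and fifth outcomes. Four outcomes implement any obedient rule: charge $u(x(r),r)$, reward $\max|u_\tau|$ times the score, and add a constant for participation. The fifth outcome removes the rents.

\subsection{Exact extraction from peers}

\begin{corollary}[Exact Extraction with a Continuum of Types]
Let $n\ge2$ and $0<\eta<2/3$. There is a symmetric, positive, $\eta$-H\"older density on $[0,1]^n$, uniformly arbitrarily close to $1$, with the following property. Let each payoff $u_i(q,e,\tau)$ be bounded, Borel and uniformly Lipschitz in $\tau_i$. Let $(q(\tau),e(\tau))$ be any Borel rule such that $e_i(\tau)$ maximizes $u_i(q(\tau),\cdot,e_{-i}(\tau),\tau)$ for every $i$ and every profile $\tau$. Then bounded transfers make truthful and obedient play a Bayesian equilibrium in which every type has zero interim rent.
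\end{corollary}

\begin{proof}
Take the five-outcome technology in Theorem~\ref{thm:main}. Draw a state $\theta\in\{1,\dots,5\}$ with probability $\int b_\theta$. Given $\theta$, draw the types independently with density $b_\theta/\int b_\theta$. The joint density has the stated properties, and the posterior of $\theta$ given $\tau_i$ is $b(\tau_i)$.

The five functions $b_\theta$ are linearly independent. Otherwise an affine change of coordinates would give a four-outcome technology with the same expected-payment functions, contrary to Theorem~\ref{thm:main}. Inverting their Gram matrix gives bounded functions $\varphi_\theta$ with $\mathbb E[\varphi_\theta(\tau_j)\mid\theta']=\mathbf 1\{\theta=\theta'\}$.

Let $\kappa$ be the Lipschitz constant, and choose a peer $j\ne i$. At the report profile $r$, charge agent $i$
\[
u_i(q(r),e(r),r)+\kappa\sum_\theta p^\circ_\theta(r_i)\,\varphi_\theta(r_j).
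\]
If the others are truthful and obedient, any joint deviation gains at most $\kappa|\tau_i-r_i|$ ex post, net of the first term. The second term has conditional expectation $\kappa\,b(\tau_i)\cdot p^\circ(r_i)$. Now apply \eqref{eq:bet}.
\end{proof}

\section{Conclusion}

Hidden actions change which evidence is valuable. When actions are contractible, three smooth likelihoods make private information costless in every problem of our class. When actions are hidden, the same guarantee needs five outcomes, and the likelihoods must be rough to an exactly determined degree. A precise Gaussian signal can be worthless in a problem that an almost uninformative signal solves completely. These results concern scalar types, one round of reports, and evidence that the agent cannot influence. Multidimensional types, repeated reporting and action-dependent evidence remain to be studied.

\section*{References}
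\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Assouad, P. (1983). Plongements lipschitziens dans $\R^n$. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 111, 429--448.

Ball, I., and D. Kattwinkel (2019). Probabilistic verification in mechanism design. arXiv:1908.05556.

Bates, S. M. (1993). Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proceedings of the American Mathematical Society} 117, 279--283.

Carbajal, J. C., and J. C. Ely (2013). Mechanism design without revenue equivalence. \emph{Journal of Economic Theory} 148, 104--133.

Cr\'emer, J., and R. P. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56, 1247--1257.

Gizatulina, A., and M. Hellwig (2017). The generic possibility of full surplus extraction in models with large type spaces. \emph{Journal of Economic Theory} 170, 385--416.

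Hutchinson, J. E. (1981). Fractals and self similarity. \emph{Indiana University Mathematics Journal} 30, 713--747.

Lopomo, G., L. Rigotti, and C. Shannon (2019). Detectability, duality, and surplus extraction. arXiv:1905.12788.

McAfee, R. P., and P. J. Reny (1992). Correlated information and mechanism design. \emph{Econometrica} 60, 395--421.

Miller, N. H., J. W. Pratt, R. J. Zeckhauser, and S. Johnson (2007). Mechanism design with multidimensional, continuous types and interdependent valuations. \emph{Journal of Economic Theory} 136, 476--496.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29, 341--346.

Obara, I. (2008). The full surplus extraction theorem with hidden actions. \emph{The B.E. Journal of Theoretical Economics} 8(1).

Rahman, D. (2012). Surplus extraction on arbitrary type spaces. Working paper.

Riordan, M. H., and D. E. M. Sappington (1988). Optimal contracts with public ex post information. \emph{Journal of Economic Theory} 45, 189--199.

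Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association} 66, 783--801.

Tian, G. (2026). A theory of dynamic mechanism design with endogenous information and hidden actions. arXiv:2611.05692.

Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Mathematical Journal} 1, 514--517.

\endgroup
\end{document}
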